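# Incentivized Exploration with Nonparametric Rewards: When Incentives Cost One Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A new product is usually attractive in advance to only some users. A recommender must carry exploration from them to everyone else while respecting each user's incentives. We determine the cost of doing so when mean rewards are $\beta$-Hölder functions of a $d$-dimensional covariate whose density is bounded above and below.

For two products and $\beta\le1$, we allow any prior under which each product has a fixed share of early adopters and offers every user an expected upside of at least $\tau$. We construct an exactly Bayesian incentive-compatible mechanism with regret $O(\tau^{-(\beta+d+1)/\beta}+T^{(\beta+d)/(2\beta+d)})$. This is minimax optimal up to constants for small $\tau$ and $T\ge\tau^{-(2\beta+d+1)/\beta}$.

For any fixed number of products and any $\beta>0$, suppose that stakes are comparable to the upside and that prior means agree on a fixed cube. The minimax regret is then $\Theta(T^{(\beta+d+1)/(2\beta+d+1)})$, which is the unconstrained rate in dimension $d+1$. The cause is a speed limit: on the hardest priors, incentive-compatible exploration crosses the covariate space as a travelling front.

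## 1. Introduction

A recommender learns only from products that users agree to try. In incentivized exploration, the platform keeps its data private and mixes experiments with informed advice, so that compliance is rational (Kremer et al., 2014; Mansour et al., 2020).

Li, Cheng and Dai (2026) study this problem with stochastic covariates and linear rewards. Their mechanism runs a cold start until a regression oracle is accurate enough to support incentives, then switches to inverse gap sampling. They decompose regret into a price of incentives and a learning term, and propose extending the design to nonlinear oracles.

Their cold start relies on a persuasion assumption: bad news about established products must have a chance of making an untried product look best. Applied user by user, this fails in a basic case. If the incumbent is well understood, a user who prefers it can be persuaded only by evidence about the new product. With nonparametric rewards, that evidence may have to come from similar users, who must be persuaded first. This raises two questions.

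- *Propagation:* How fast can exploration travel from early adopters to the rest of the population?
- *Welfare:* How much regret does the journey cost?

**Table 1: Comparison with earlier guarantees.**

| Work | Rewards | What starts exploration | Guarantee |
|---|---|---|---|
| Mansour et al. (2020) | General, contextual | Persuasion assumption at every context | Prior-dependent factor in regret |
| Sellke and Slivkins (2023) | Independent arms, no covariates | Pairwise non-dominance | Additive overhead |
| Kalvit et al. (2024) | Linear, contextual | Given warm-up data | Posterior sampling is incentive compatible |
| Li et al. (2026) | Linear, stochastic covariates | Persuasion assumption | Regret upper bound |
| **This paper** | **Hölder, stochastic covariates** | **Early adopters somewhere** | **Matching regret bounds** |

Our contributions have three parts.

1. **An optimal mechanism for two products.** For $\beta\le1$, Theorem 1 covers every prior with early adopters and upside at least $\tau$. The price of incentives is $O(\tau^{-(\beta+d+1)/\beta})$, with logarithmic dependence on the share of early adopters. This is smaller than the worst-case length of the cold start by a factor of order $\tau$, although a waiting user may lose a constant amount.

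2. **A speed limit.** Theorem 2 constructs priors on which every mechanism with incentive budget at most $\Delta$ needs order $\Delta^{-(2\beta+d+1)/\beta}$ rounds to reach distant users. Regression to the relevant accuracy $\Delta$ needs only order $\Delta^{-(2\beta+d)/\beta}$ samples. Thus, without the persuasion assumption, an oracle's sample complexity does not determine the cold start.

3. **One extra dimension.** Under comparable stakes and a region of prior indifference, Theorem 3 shows that exact incentive compatibility replaces $d$ by $d+1$ in the minimax exponent. This holds for every smoothness and every fixed number of products.

**Notations.** We write $y_+=\max(y,0)$, use the sup norm on $\mathcal X=[0,1]^d$, and let $x^{(1)}$ be the first coordinate of $x$. Put
$$\kappa_d=\frac{\beta+d}{2\beta+d}.$$
Unless stated otherwise, constants $c,C>0$ depend only on $\beta$, $d$, the number of products $K$, and the density bounds.

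## 2. Problem Formulation

Mean reward functions $\mu_1,\dots,\mu_K:\mathcal X\to[0,1]$ are drawn from a known prior, possibly correlated across products (arms). The platform commits to a randomized mechanism. In each round $t\le T$:

1. A user arrives with covariate $x_t$, drawn independently from a known law $P_X$.
2. The platform recommends $I_t$ using $x_t$, its private history and its private randomness.
3. The user sees only $(t,x_t,I_t)$. On following the recommendation, she produces a reward $y_t\in[0,1]$ with conditional mean $\mu_{I_t}(x_t)$.

**Definition 1 ($\epsilon$-DBIC).** Let $\epsilon\in[0,1]$. A mechanism is $\epsilon$-dynamic Bayesian incentive compatible if, given earlier compliance,
$$\mathbb E\big[(\mu_i(x)-\mu_j(x)+\epsilon)\mathbf 1\{I_t=i\}\,\big|\,x_t=x\big]\ge0$$
for all $t$, all $i\ne j$ and almost every $x$. We write DBIC when $\epsilon=0$.

This is the condition of Li et al. (2026), with the user's knowledge of her own covariate made explicit. Bayesian regret is
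$$r_t(x)=\mathbb E\big[\max_i\mu_i(x)-\mu_{I_t}(x)\,\big|\,x_t=x\big],\qquad \mathcal R(T)=\sum_{t\le T}\int r_t\,dP_X .$$
The *minimax regret* of a class of priors is the supremum, over those priors and reward laws, of the least regret of an admissible mechanism.

The *early adopters* of arm $i$ form the set
$$A_i=\{x:\mathbb E\mu_i(x)\ge\max_j\mathbb E\mu_j(x)-\epsilon\}.$$

**Two products.** Let $f=\mu_1-\mu_2$. The *default* at $x$ is the arm with the larger prior mean, with ties going to arm 1. Recommending the other arm is a *deviation*. Let $s(x)=1$ if the default is arm 2, and $s(x)=-1$ otherwise. The benefit of a deviation is $\phi(x)=s(x)f(x)$, and $\mathbb E\phi(x)\le0$. Define
$$g(x)=\mathbb E[\phi(x)_+]=\min_{s=\pm1}\mathbb E[(sf(x))_+],\qquad \gamma(x)=\min_{s=\pm1}\mathbb E[(sf(x)+\epsilon)_+].$$
Here $g$ is the regret of the default, and $\gamma\ge g$ is the upside available for persuasion.

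> **Key challenge.** Users with much to gain may be separated from the early adopters by users with little to gain. Evidence accumulates slowly among the latter, while the former pay for the delay.

## 3. Algorithms

Our main mechanism, `Relay`, is for $K=2$ and $\beta\le1$. It takes lower bounds $\tau\le\inf_x\gamma(x)$ and $p_0\le\min_iP_X(A_i)$, where $\tau\in(0,1]$ and $p_0\in(0,1/2]$.

Let $b$ be the least power of two with $b\ge4/\tau$, and let $\underline p$ be a lower bound on the covariate density. Set
$$\ell=\lceil2(2b)^{1/\beta}\rceil,\qquad \nu=\lceil\ell^d/\underline p\rceil .$$
Partition $\mathcal X$ into cubic cells of side $1/\ell$. Each has probability at least $1/\nu$. Two cells *touch* if their closures meet, so a cell touches itself.

A *trial* recommends a uniformly random arm and draws $B\sim\mathrm{Bernoulli}(y_t)$. It records $Z=2B-1$ for arm 1 and $Z=1-2B$ for arm 2. Given $\mu$ and $x_t$, the sign $Z$ has mean $f(x_t)$.

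### 3.1 Cold Start Stage

**Probes.** A probe from a cell $z$ to a touching cell $z'$ is a policy with a threshold $k$, a speed $m$, a release time $t$ and a window $n$. Here $m\le k\le b$ are powers of two.

1. Draw a uniform direction $s\in\{\pm1\}$ and a uniform starting round in $\{t+1,\dots,t+n\}$.
2. From that round, give a trial to each user in $z$. Each trial adds one step to a walk started at zero. With probability $1/2$ the step is $sZ$. Otherwise it is an independent sign with mean $\epsilon$.
3. Stop the trials when the walk reaches $\pm k$, or after $2k^2\nu/m$ rounds.
4. The probe is *mature* after round $t+n+2k^2\nu/m$. If the walk reached $+k$, the mature probe deviates for every $x\in z'$ with $s(x)=s$.

All its other recommendations are defaults. A fast probe rarely reaches its threshold, but its evidence is persuasive when it does.

**The seed probe.** There are touching cells $z_1,z_2$ with $P_X(A_i\mid z_i)\ge p_0$. Indeed, every cell satisfies this inequality for some arm, every arm satisfies it in some cell, and the grid is connected.

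The seed probe also draws a uniform direction $s$. In each of the first $b\nu$ rounds it picks a uniform arm $i$. If $x_t\in A_i\cap z_i$, it recommends $i$ and records a step as above with probability $p_0/(\nu P_X(A_i\cap z_i))$. These recommendations continue whatever the walk does. After round $b\nu$ the probe is mature. If the walk reached $b$ before $-b$, it then deviates for every $x\in z_1$ with $s(x)=s$. All its other recommendations are defaults.

**(1) Scouting.** Root a shortest-path tree of touching cells at $z_1$. Depths are at most $\ell-1$, and each cell has at most $3^d$ children. Put
$$n_m=\frac{2b^2\nu}{m},\qquad J=192\cdot3^d,\qquad \pi_0=(p_0/4)^b,\qquad \omega_0=\frac1{Tb\ell^d}.$$
For every speed $m\in\{1,2,4,\dots,b\}$, define one *scout* per cell.

- The root's scout is the seed probe, with weight $\omega_0$.
- The scout of a cell at depth $j\ge1$ is a probe from its parent to it. It has threshold $b$, speed $m$, release time $(2j-1)n_m$, window $n_m$ and weight $\omega_0\pi_0J^{-mj}$.

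The weights sum to at most $1/T$. Before round 1, the platform privately selects at most one scout, each with probability equal to its weight, and follows it throughout. If none is selected, it follows the *main branch* described next.

**(2) Amplification.** The main branch treats cells independently. For a cell $z$, let $b_z$ be the least power of two with $b_z\ge4/\inf_z\gamma$. Set
$$m=b/b_z,\qquad t_0=2\ell n_m,\qquad \sigma=\omega_0\pi_0J^{-m\ell},\qquad R=\lceil\log_2(1/\sigma)\rceil,\qquad \omega=\frac1{2+\epsilon T}.$$
For $r=0,\dots,R$, *generation $r$* is a probe from $z$ to itself. It has threshold $b_z$, speed 1, release time $t_0+202rb_z^2\nu$ and window $200b_z^2\nu$.

The cell follows generation $r$ with probability $\omega2^{r-R}$. With the remaining probability it gives defaults. All generations are mature after
$$t_1=t_0+202(R+1)b_z^2\nu .$$

### 3.2 Exploitation Stage

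Set
$$b'=\max\{b,\lceil T^{\beta/(2\beta+d)}\rceil\},\qquad \ell'=\lceil(b'/b)^{1/\beta}\rceil,\qquad \nu'=\nu(\ell')^d.$$
Split each cell into $(\ell')^d$ equal subcubes $Q$, each of probability at least $1/\nu'$. Let $g_Q=\inf_Qg$. If $g_Q<4/b'$, the cold start policy continues in $Q$.

Otherwise, the main branch draws an independent switching time $\theta_Q>t_1$ with
$$W_t:=\mathbb P(\theta_Q\le t)=\min\{1,\sigma'((1+\lambda)^{t-t_1}-1)\},\qquad \sigma'=\frac{\omega}{192},\qquad\lambda=\frac{g_Q}{4b'\nu'} .$$
From round $\theta_Q$, it gives trials to users in $Q$ until their signs $Z$ sum to $\pm b'$. It then commits in $Q$ to arm 1 if the sum is $b'$, and to arm 2 otherwise.

### 3.3 More Products and Higher Smoothness

When the expected range of rewards is at most $M\tau$, scouts are unnecessary. The mechanism `Front` uses cells of side $h$ and a root cell on which all prior means agree. Let $q=1/(4M)$.

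Its cold start has $1/h$ phases of $n$ rounds, with $h$ and $n$ chosen in Appendix F. In phase 0, users in the root receive uniformly random arms. In phase $j\ge1$, users in cells at depth $j$ receive a uniformly random arm with probability $q$. After the cold start, each round is passed with probability $q$ to an arbitrary bandit algorithm $\mathcal B$. In every other case, `Front` recommends the arm with the highest posterior mean.

## 4. Theory

### 4.1 Regularity Conditions

**Assumption 1 (Smoothness and covariates).** $P_X$ has a density $p$ with $0<\underline p\le p\le\bar p$. Almost surely, the partial derivatives of each $\mu_i$ of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant 1.

**Assumption 2 (Upside).** For some $\tau\in(0,1]$ and all $i,x$,
$$\mathbb E\big[(\mu_i(x)-\max_{j\ne i}\mu_j(x)+\epsilon)_+\big]\ge\tau .$$
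This concerns the true rewards. It does not say that a user can be persuaded by data on other arms.

**Assumption 3 (Early adopters).** For some $p_0\in(0,1/2]$, every arm has $P_X(A_i)\ge p_0$.

**Assumption 4 (Comparable stakes and a pilot region).** For all $x$, $\mathbb E[\max_i\mu_i(x)-\min_i\mu_i(x)]\le M\tau$. All prior means agree on some cube of side $r_0$.

Only Theorem 3 uses Assumption 4.

### 4.2 Regret Upper Bound

**Theorem 1 (Regret decomposition).** Let $K=2$ and $\beta\le1$. Under Assumptions 1–3, `Relay` is $\epsilon$-DBIC, and for every $x$,
$$\sum_{t\le T}r_t(x)\le\underbrace{C\,\tau^{-(\beta+d+1)/\beta}\log(1/p_0)}_{\text{price of incentives}}+\underbrace{C\,T^{\kappa_d}\log(2+\epsilon T)}_{\text{learning regret}} .$$
The same bound therefore holds for $\mathcal R(T)$.

The range of scout speeds explains why no bound on stakes is needed. A user with upside $\gamma$ relies on speed $m\asymp\gamma/\tau$. Those scouts arrive $m$ times sooner than the slowest ones, but the logarithm of their weight falls $m$ times faster with distance. Amplification near this user runs $m^2$ times faster. Her waiting time therefore falls by a factor $m$, which offsets her larger loss per round.

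### 4.3 The Speed Limit

**Theorem 2 (Finite speed of exploration).** Fix $K\ge2$, $\beta>0$ and $P_X$ as in Assumption 1, and let $\rho_0=1/(K2^{d+5})$. There is $\Delta_0\in(0,1]$ such that, for every $\Delta\in(0,\Delta_0]$, some prior $\mathcal P_\Delta$ with independent arms and Bernoulli rewards satisfies Assumption 1 and the following:

- at every $x$, each arm beats all others by at least $2\Delta$ with probability at least $\rho_0$;
- any two arms differ by at most $2\Delta(1+2^{d+1})$;
- all prior means agree on $\{x^{(1)}\le1/4\}$.

Under $\mathcal P_\Delta$, every $\epsilon$-DBIC mechanism with $\epsilon\le\Delta$ satisfies
$$\mathbb P(I_t=2\mid x_t=x)\le\exp\!\big(C\Delta^{2+d/\beta}t-c\Delta^{-1/\beta}(x^{(1)}-\tfrac12)\big)$$
for almost every $x$ with $x^{(1)}\ge1/2$. Moreover,
$$\mathcal R(T)\ge c\,\Delta\min\{T,\Delta^{-(2\beta+d+1)/\beta}\}.$$

The prior $\mathcal P_\Delta$ is linear in a local basis. The speed limit thus already appears in the basis expansions suggested by Li et al. (2026), once their persuasion assumption is dropped.

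**Corollary 1 (Budget and regret).** Let $K=2$ and $\beta\le1$, and fix $0<\rho\le\rho_0$ and $0<p_0\le\underline p/4$. Consider all priors satisfying Assumptions 1 and 3 under which, at every $x$, each arm beats the other by at least $\tau_*\ge0$ with probability at least $\rho$. Suppose that $\Delta=\tau_*+\epsilon\in(0,\Delta_0]$ and $T\ge\Delta^{-(2\beta+d+1)/\beta}$. The minimax $\epsilon$-DBIC regret $\mathcal R^*$ satisfies
$$c\big(\Delta^{-(\beta+d+1)/\beta}+T^{\kappa_d}\big)\le\mathcal R^*\le C\big(\Delta^{-(\beta+d+1)/\beta}+T^{\kappa_d}\log(2+\epsilon T)\big),$$
where $C$ also depends on $\rho$ and $p_0$. For $\epsilon=0$ and $\tau\le2\rho_0\Delta_0$, the same statement holds over all priors satisfying Assumptions 1–3, with $\tau$ in place of $\Delta$.

### 4.4 The Minimax Exponent

**Theorem 3 (One extra dimension).** Fix $K\ge2$, $\beta>0$, $M\ge(1+2^{d+1})/\rho_0$ and $r_0\in(0,1/4]$, and let $\epsilon=0$. Consider all priors that satisfy Assumptions 1, 2 and 4 for some $\tau$. Their minimax regret is
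$$\Theta(T^{\kappa_d})\ \text{ without incentive constraints},\qquad \Theta(T^{\kappa_{d+1}})\ \text{ under DBIC}.$$
For each such prior and every algorithm $\mathcal B$, `Front` is DBIC and satisfies
$$\mathcal R(T)\le C\tau\min\{T,\tau^{-(2\beta+d+1)/\beta}\}+4M\,\mathcal R_{\mathcal B}(T).$$
The constants also depend on $M$ and $r_0$.

For Lipschitz rewards and one covariate, incentives raise the rate from $T^{2/3}$ to $T^{3/4}$.

## 5. Conclusion

An unconstrained learner studies all neighborhoods of the covariate space at once. Incentives can force it to study them in order of distance from the early adopters, and this ordering costs one dimension in the classes above.

We do not determine the optimal price for $K\ge3$ or $\beta>1$ without Assumption 4, or for horizons shorter than those in Corollary 1. `Relay` uses exponentially unlikely events, so it depends strongly on commitment and exact Bayesian reasoning. Its robustness to departures from that model remains open.

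## Appendix A. Related Works

**Incentivized exploration.** Hidden exploration, and the black-box reduction in the second stage of `Front`, are due to Mansour et al. (2020). Compounding exploration appears in Kremer et al. (2014) and Che and Hörner (2018). Our amplification follows the exponential growth idea of Sellke and Slivkins (2023), which Schiffer and Sellke (2025) use for linear bandits.

Immorlica et al. (2019) show that exploration by one user type can unlock exploration by another. Simchowitz and Slivkins (2024) unlock the states of a decision process successively. Ramalingam et al. (2026) and Chakarov et al. (2026) relax the common-prior and information assumptions. To our knowledge, none of these works gives a spatial speed limit or nonparametric minimax rates.

**Bandit algorithms.** Binning and the unconstrained rates for $\beta\le1$ come from Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Inverse gap sampling is due to Abe and Long (1999) and Foster and Rakhlin (2020). The unconstrained half of Theorem 3 uses standard arguments and is included for comparison. Diverse covariates can make greedy play succeed in linear models (Bastani et al., 2021), whereas it typically fails in Lipschitz models (Slivkins et al., 2025).

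**Tests and fronts.** Our walks are the sequential tests of Wald (1945). The exponential comparison function in Appendix E is a standard device for fronts of the kind introduced by Fisher (1937).

## Appendix B. A Random Walk Lemma

**Lemma 1.** Let $S$ be a walk from zero with independent $\pm1$ steps of mean $v$, and let $N$ be its first time at $\pm k$. Let $D\in\{0,1,\dots,\infty\}$ be an independent deadline whose law does not depend on $v$. Put $w(v)=\mathbb P_v(N\le D,S_N=k)$.

(a) If $|y-v|\le1/k$, then $y\,w(v)\ge w(0)(y_+-1/k)$.

(b) $(|v|+1/k)\,\mathbb E_vN\le2k$.

(c) If $m$ divides $k$, then $\mathbb P_0(N\le2k^2/m,\ S_N=k)\ge24^{-m}$.

*Proof.* (a) Relative to $v=0$, a path exiting at $k$ has likelihood ratio $(1-v^2)^{(N-k)/2}(1+v)^k\le e^{kv}$. Hence $w(v)\le e^{kv}w(0)$. Monotone coupling of the steps gives $w(v)\ge w(0)$ for $v\ge0$.

If $y\ge1/k$, then $v\ge0$ and the claim follows. If $0\le y<1/k$, the right side is nonpositive. If $y<0$, then $|y|w(v)\le|y|e^{1-k|y|}w(0)\le w(0)/k$.

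(b) The gambler's ruin formula gives $\mathbb E_vN=(k/v)\tanh(k\operatorname{artanh}v)$, with the limiting values at $v=0,\pm1$. This is at most $\min\{k^2,k/|v|\}$.

(c) Let $j=k/m$. Since $\mathbb ES_n^4\le3n^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P_0(S_{2j^2}\ge j)\ge1/24$. Using $m$ independent blocks, $\mathbb P_0(S_n\ge k)\ge24^{-m}$ for $n=2k^2/m$. Finally,
$$\mathbb P_0(N\le n,S_N=k)=\tfrac12\mathbb P_0(N\le n)\ge\mathbb P_0(S_n\ge k).\qquad\blacksquare$$

## Appendix C. DBIC Property

All probabilities concerning round $t$ are conditional on $x_t=x$. Define the *credit*
$$\Lambda_t(x)=\mathbb E[\phi(x)\mathbf 1\{\text{deviation}\}]+\epsilon\,\mathbb P(\text{deviation issued by a probe}).$$
Credit is linear under independent random selection of policies.

**Lemma 2.** If $\Lambda_t(x)\ge0$, then `Relay` satisfies both incentive constraints at $(t,x)$, and $r_t(x)\le g(x)+3/T$.

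*Proof.* Write $G=\mathbb E[\phi(x)\mathbf 1\{\text{deviation}\}]$. The two constraints are
$$G+\epsilon\,\mathbb P(\text{deviation})\ge0,\qquad G-\mathbb E\phi(x)+\epsilon\,\mathbb P(\text{default})\ge0 .$$
The first left side is at least $\Lambda_t(x)$. Every probe deviates with probability at most $1/2$, because of its random arm during trials and its random direction when mature. Thus a default is at least as likely as a deviation issued by a probe. Since $\mathbb E\phi(x)\le0$, the second left side is also at least $\Lambda_t(x)$.

A probe is selected with probability at most $1/T+2\omega$. Therefore $r_t(x)=g(x)-G\le g(x)+\epsilon(1/T+2\omega)\le g(x)+3/T$. $\blacksquare$

By the choice of $\ell$, each $\mu_i$ varies by at most $1/(2b)$ across two touching cells. Hence $f$, $g$ and $\gamma$ vary by at most $1/b$ there. Likewise, they vary by at most $1/b'$ on a subcube $Q$.

**Lemma 3.** Consider a probe from $z$ to $z'$ with $k\ge4/\inf_{z'}\gamma$.

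(a) Between release and maturity, its credit on $z$ is at least $-2k\nu/n$.

(b) When mature, its credit at $x\in z'$ is at least $24^{-m}\gamma(x)/8$.

At all other times and places its credit is zero. The seed probe always has nonnegative credit, and has credit at least $\pi_0\gamma(x)/4$ on $z_1$ when mature.

*Proof.* Condition on $\mu$ and $s$. The steps are independent of one another and of the arrival times in $z$. Their mean is $v=(s\bar f+\epsilon)/2$, where $\bar f$ is the $P_X$-average of $f$ on $z$. Put $\chi=\phi(x)+\epsilon$.

(a) For either value of $s(x)$, we have $\chi\ge-|sf(x)+\epsilon|\ge-2|v|-1/k$. A trial deviates with probability $1/2$, so its conditional credit is at least $-(|v|+1/k)$.

The trials last at most $\nu\mathbb E_vN$ rounds in expectation. Because the start is uniform over $n$ rounds, they are running in any given round with probability at most $\nu\mathbb E_vN/n$. Apply Lemma 1(b).

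(b) Let $D$ count arrivals in $z$ during the allotted $2k^2\nu/m$ rounds. It is binomial with mean at least the integer $2k^2/m$, so it reaches that integer with probability at least $1/2$. Lemma 1(c) gives $w(0)\ge24^{-m}/2$.

With probability $1/2$ we have $s=s(x)$, and then $|\chi/2-v|\le1/k$. By Lemma 1(a), the credit is at least
$$\tfrac12w(0)\big(\mathbb E\chi_+-2/k\big)\ge w(0)\gamma(x)/4. \tag{1}$$

Before maturity, the seed probe ignores the data and deviates only where $\mathbb E\chi\ge0$. Its credit is therefore nonnegative. Each round records a step with probability $p_0/\nu$, and the arm of a recorded step is uniform. The step mean is $(s(\bar\mu_1-\bar\mu_2)+\epsilon)/2$, where $\bar\mu_i$ averages $\mu_i$ over $A_i\cap z_i$. Since $|\bar\mu_1-\bar\mu_2-f(x)|\le1/b$ on $z_1$, inequality (1) applies with $k=b$.

Each block of $\nu$ rounds records a step with probability at least $1-e^{-p_0}\ge p_0/2$. When $v=0$, the first $b$ steps are all positive with probability $2^{-b}$. Hence $w(0)\ge\pi_0$. $\blacksquare$

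### C.1 Proof of Theorem 1: Cold Start Stage

Fix a speed $m$ and a point $x$ in a cell of depth $j$. Through round $(2j+1)n_m$, no scout of this speed has negative credit at $x$. After that round, the cell's own scout is mature. By Lemma 3, its weighted credit is at least
$$\omega_0\pi_0J^{-mj}\,24^{-m}\gamma(x)/8 .$$
The only negative contributions come from the scouts of its children. Each has credit at least $-2b\nu/n_m=-m/b\ge-m\gamma(x)/4$. Their total weighted loss is at most
$$3^d\omega_0\pi_0J^{-m(j+1)}m\gamma(x)/4 .$$
Since $J^m\ge4\cdot3^dm\,24^m$, this is at most half the preceding gain. Also $J^m\ge16\cdot24^m$ and $j+1\le\ell$. Consequently, the scouts of speed $m$ always have nonnegative total weighted credit, and this credit is at least
$$\omega_0\pi_0J^{-m\ell}\gamma(x)\qquad\text{for }t>2\ell n_m. \tag{2}$$

Now consider the main branch in a cell $z$. Its credit is zero through round $t_0$. By Lemma 3, a generation has credit at least $-1/(100b_z)\ge-\gamma(x)/400$ before maturity, and at least $\gamma(x)/192$ afterwards.

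Generation 0 has weight at most $\sigma$, so (2) with $m=b/b_z$ covers its loss. Generation $r\ge1$ is released when generation $r-1$ matures and has twice its weight. Its loss is covered because $2/400<1/192$. Thus $\Lambda_t(x)\ge0$ through round $t_1$.

After $t_1$, the main branch's cold start policy in $z$ makes no more trials. Its last generation alone gives it credit at least $\omega\gamma(x)/192=\sigma'\gamma(x)$.

### C.2 Proof of Theorem 1: Exploitation Stage

The preceding bound settles subcubes that never switch. Fix $x$ in a subcube with $g_Q\ge4/b'$, and define
$$e_j=\tfrac12\mathbb E\big[|f(x)|\mathbf 1\{\text{trials are running }j\text{ rounds after the switch}\}\big].$$
The walk's mean step is within $1/b'$ of $f(x)$, so Lemma 1(b) gives $\sum_{j\ge0}e_j\le b'\nu'$. Lemma 1(a) with $D=\infty$, and its reflection, bound the regret from a wrong commitment by $1/b'$. Hence the regret $j$ rounds after switching is at most
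$$1/b'+e_j. \tag{3}$$

For $t'\le t$, we have $\mathbb P(\theta_Q=t')\le\lambda(W_t+\sigma')$. The event $\{\theta_Q\le t\}$ therefore contributes credit at least
$$W_t\big(g(x)-1/b'\big)-\lambda(W_t+\sigma')b'\nu'\ge g(x)\big(W_t/2-\sigma'/4\big).$$
Its complement contributes at least $(1-W_t)\sigma'g(x)$. The sum is nonnegative because $\sigma'\le1/2$.

Adding the scouts gives $\Lambda_t(x)\ge0$ everywhere. By Lemma 2, `Relay` is $\epsilon$-DBIC. $\blacksquare$

## Appendix D. Proof of the Regret Bound in Theorem 1

Fix $x\in Q\subseteq z$. If $Q$ never switches, then $g(x)\le5/b'$, and Lemma 2 bounds total regret by $5T/b'+3\le CT^{\kappa_d}$.

Otherwise, $W_t=1$ from $t_2=t_1+\lceil2\lambda^{-1}\log(2/\sigma')\rceil$ onwards. Use Lemma 2 through round $t_2$ and (3) afterwards. The scouts add at most 1, as their total probability is at most $1/T$. This gives
$$\sum_{t\le T}r_t(x)\le g(x)t_1+g(x)(t_2-t_1)+T/b'+b'\nu'+4. \tag{4}$$

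**Cold start.** We have $g(x)\le\gamma(x)\le9/b_z$ and $t_0=4\ell bb_z\nu$. Moreover,
$$R+1\le C\big(m\ell+b\log(1/p_0)+\log T\big).$$
Since $mb_z=b$ and $b_z\le b\le\ell$,
$$g(x)t_1\le C\ell b\nu\log(1/p_0)+Cb\nu\log T .$$
Here $\ell b\nu\le C\tau^{-(\beta+d+1)/\beta}$. If $\log T\le\ell$, the first term absorbs the second. Otherwise the second is at most $C(\log T)^{d+2}\le CT^{\kappa_d}$.

**Learning.** Since $g(x)\le2g_Q$, we have $g(x)(t_2-t_1)\le Cb'\nu'\log(2+\epsilon T)$. Also $T/b'\le T^{\kappa_d}$.

If $b'>b$, then $b'\nu'\le C(b')^{1+d/\beta}\le CT^{\kappa_d}$. If $b'=b$, then $b'\nu'\log(2+\epsilon T)\le b\nu\log(3T)$, which is absorbed as above. Substitution in (4) completes the proof. $\blacksquare$

## Appendix E. Proof of Theorem 2

**The prior.** Partition $\mathcal X$ into cells $z$ of side $h$ with centers $x_z$. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. Put $\varphi_z(x)=\varphi((x-x_z)/h)$. The set $Z(x)=\{z:\varphi_z(x)>0\}$ has at most $2^d$ elements.

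Fix a smooth $\psi:\mathcal X\to[0,1]$ that equals 0 for $x^{(1)}\le1/4$ and 1 for $x^{(1)}\ge1/2$. With independent $\xi_{i,z}\sim\mathrm{Bernoulli}(2\rho_0)$, define
$$\mu_i(x)=\frac14+2\Delta\psi(x)\mathbf 1\{i=1\}+4\Delta\sum_z\xi_{i,z}\varphi_z(x).$$
Bounded overlap and scaling bound the Hölder constant by $C_1\Delta h^{-\beta}$. Choose $1/h=\lfloor(C_1\Delta)^{-1/\beta}\rfloor$. For small $\Delta_0$, Assumption 1 holds, $h\asymp\Delta^{1/\beta}$, and all means lie in $[1/4,3/4]$.

For $x\in z$, let $E_i(x)$ be the event that $\xi_{i,z}=1$ and all other $\xi_{j,z'}$ with $z'\in Z(x)$ vanish. Its probability is at least $2\rho_0(1-K2^{d+1}\rho_0)\ge\rho_0$. On this event, arm $i$ wins at $x$ by at least $2\Delta$. The other two listed properties follow directly from the formula.

**Persuasion requires nearby samples.** Let $u_t(x)=\mathbb P(I_t=2\mid x_t=x)$, and let $u_t^z(x)$ be the same probability conditional on $\xi_{2,z}=1$. If $x^{(1)}\ge1/2$ and $\epsilon\le\Delta$, then
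$$\mu_2(x)-\mu_1(x)+\epsilon\le-\Delta+4\Delta\sum_{z\in Z(x)}\xi_{2,z}.$$
Incentive compatibility gives $u_t(x)\le8\rho_0\sum_{z\in Z(x)}u_t^z(x)$. Thus some $z\in Z(x)$ has $u_t^z(x)\ge4u_t(x)$.

Let $P$ be the law of the history before round $t$, including the mechanism's randomness. Let $P^z$ be its law conditional on $\xi_{2,z}=1$. Relative entropy dominates the sum of squared differences of root probabilities, so data processing gives
$$u_t(x)\le\Big(\sqrt{u_t^z(x)}-\sqrt{u_t(x)}\Big)^2\le\mathrm{KL}(P\|P^z).$$

Let $P_\xi$ be the law of the history given $\xi$, and let $\xi'$ be $\xi$ with coordinate $(2,z)$ set to 1. By independence, $P=\mathbb E_\xi P_\xi$ and $P^z=\mathbb E_\xi P_{\xi'}$. The two reward laws differ only when arm 2 is pulled in the support of $\varphi_z$. Each such pull has relative entropy at most $\frac{16}3(4\Delta)^2\le86\Delta^2$. Joint convexity and the chain rule yield
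$$u_t(x)\le86\Delta^2\sum_{t'<t}\int_{\|y-x\|\le2h}u_{t'}(y)\,P_X(dy). \tag{5}$$

**The front.** Put $\alpha=86e^2\bar p\,\Delta^2(4h)^d$. We claim that, almost everywhere,
$$u_t(x)\le(1+\alpha)^{t-1}e^{-(x^{(1)}-1/2)/h}. \tag{6}$$
For $x^{(1)}\le1/2$, the right side is at least 1. Elsewhere, (5) and induction on $t$ give
$$u_t(x)\le e^{-(x^{(1)}-1/2)/h}\,\alpha\sum_{t'<t}(1+\alpha)^{t'-1},$$
which implies (6). This proves the first assertion.

For $x^{(1)}\ge3/4$ and $t\le1/(8h\alpha)$, inequality (6) gives $u_t(x)\le e^{-1/(8h)}\le\rho_0/2$ when $\Delta_0$ is small. Hence
$$r_t(x)\ge2\Delta\big(\mathbb P(E_2(x))-u_t(x)\big)\ge\rho_0\Delta .$$
These users have probability at least $\underline p/4$, and $1/(8h\alpha)\asymp\Delta^{-(2\beta+d+1)/\beta}$. Summing over rounds proves the regret bound. $\blacksquare$

## Appendix F. Proofs of the Minimax Results

**Lemma 4 (Unconstrained rate).** Under Assumption 1, some algorithm has regret at most $CT^{\kappa_d}$. For $\Delta=c_1T^{-\beta/(2\beta+d)}$ with $c_1$ small, every algorithm has regret at least $cT^{\kappa_d}$ under $\mathcal P_\Delta$.

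*Proof.* The upper bound uses three published facts.

- The class of reward vectors has a sup-norm $\delta$-cover of cardinality $\mathcal N$ with $\log\mathcal N\le C\delta^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959).
- Exponential weighting over $\mathcal N$ predictors has square-loss regret at most $2\log\mathcal N$ on $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3).
- Given predictions $\hat\mu_i$, choose one maximizer, give each other arm probability $p_i=1/(K+\eta(\max_j\hat\mu_j-\hat\mu_i))$, and give the maximizer the rest. For every $\mu\in[0,1]^K$ and $\eta>0$, Foster and Rakhlin (2020) show that
$$\sum_ip_i(\max_j\mu_j-\mu_i)\le\frac{2K}\eta+\frac\eta4\sum_ip_i(\hat\mu_i-\mu_i)^2 .$$

The first two facts bound expected cumulative squared estimation error by $C\delta^{-d/\beta}+T\delta^2$. Take $\delta=T^{-\beta/(2\beta+d)}$ and $\eta=1/\delta$. The third fact then gives regret at most $CT\delta=CT^{\kappa_d}$.

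For the lower bound, fix $x\in z$ and couple the priors conditional on $E_1(x)$ and $E_2(x)$ through their remaining coordinates. The means differ by at most $4\Delta$, and only on the support of $\varphi_z$. The histories therefore have relative entropy at most $86\Delta^2\bar p(2h)^dT\le1/2$. Pinsker's inequality gives
$$\mathbb P(I_t\ne1\mid E_1(x),x_t=x)+\mathbb P(I_t=1\mid E_2(x),x_t=x)\ge1/2 .$$
Thus $r_t(x)\ge\rho_0\Delta$ in every round. $\blacksquare$

### F.1 Proof of Corollary 1

Assumption 2 holds with $\tau=\rho\Delta$, so Theorem 1 gives the upper bound. The prior $\mathcal P_\Delta$ belongs to the class and gives the first term of the lower bound.

For the second term, use the prior of Lemma 4 with probability $1/2$, and each of the constant reward vectors $(1,0)$ and $(0,1)$ with probability $1/4$. This mixture belongs to the class, and every algorithm has regret at least $cT^{\kappa_d}$ under it. The larger of the two lower bounds is at least half their sum.

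For the last statement, apply Theorem 1 directly, and use $\mathcal P_{\tau/(2\rho_0)}$ and the same mixture. $\blacksquare$

### F.2 Proof of Theorem 3

In `Front`, take $1/h=\lceil C_2\tau^{-1/\beta}\rceil$ and $n=\lceil C_3\tau^{-2}h^{-d}\rceil$. For large $C_2$, the pilot cube contains a cell, which is the root.

**Estimation in a neighboring cell.** Suppose cell $z$ has completed its phase, in which uniform arms were assigned with probability $q_z\in\{q,1\}$. Let $x$ lie in a touching cell. There is a polynomial $L_x$ such that $\int_zL_x(y)P(y)\,dy=P(x)$ for all polynomials $P$ of degree less than $\beta$. By scaling, $|L_x|\le Ch^{-d}$ on $z$. Summing over that phase, define
$$\hat\mu_i(x)=\frac K{q_zn}\sum_t\mathbf 1\{x_t\in z,\ \text{uniform assignment},\ I_t=i\}\frac{L_x(x_t)\,y_t}{p(x_t)} .$$
Given $\mu$, its mean is $\int_zL_x\mu_i$, which is within $Ch^\beta$ of $\mu_i(x)$ by Taylor's theorem. Its variance is at most $C/(nh^d)$. Large $C_2$ and $C_3$ therefore give $\mathbb E\|\hat\mu(x)-\mu(x)\|\le\tau/8$.

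**Incentives.** Let $\bar\mu$ be the posterior mean vector at $x$ in any later round, and let $i^*$ be its best arm. Jensen's inequality gives $\mathbb E\|\bar\mu-\hat\mu(x)\|\le\tau/8$, so $\mathbb E\|\bar\mu-\mu(x)\|\le\tau/4$. For $j\ne i$, Assumption 2 implies
$$\mathbb E[(\mu_i(x)-\mu_j(x))\mathbf 1\{i^*=i\}]\ge\mathbb E\big[(\bar\mu_i-\max_{l\ne i}\bar\mu_l)_+\big]\ge\tau/2 .$$
Any other recommendation rule contributes at least $-M\tau$ to this constraint. Mixing it in with independent probability $q$ is DBIC, because $(1-q)\tau/2\ge qM\tau$.

This covers the experiments in phases $j\ge1$, using data from a touching cell of depth $j-1$, and all rounds after the cold start. In phase 0, the root's recommendations ignore the data and its prior means agree. Pure posterior-best recommendations are always DBIC.

**Regret.** The cold start costs at most $M\tau\min\{T,n/h\}$, and $n/h\le C\tau^{-(2\beta+d+1)/\beta}$.

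Afterwards, condition on the independent coins that assign rounds to $\mathcal B$. If $\mathcal B$ has received $k$ rounds, the posterior-best arm has Bayesian regret no larger than that of $\mathcal B$ at step $k+1$. Each value of $k$ lasts $1/q$ rounds in expectation. This stage therefore costs at most $\mathcal R_{\mathcal B}(T)/q$, which proves the bound for `Front`.

Take $\mathcal B$ from Lemma 4. For every $\tau$,
$$\tau\min\{T,\tau^{-(2\beta+d+1)/\beta}\}\le T^{\kappa_{d+1}},$$
so the minimax DBIC regret is $O(T^{\kappa_{d+1}})$.

Every $\mathcal P_\Delta$ belongs to the class with $\tau=2\rho_0\Delta$. Theorem 2 with $\Delta=\Delta_0T^{-\beta/(2\beta+d+1)}$ gives the matching lower bound. Lemma 4 gives both unconstrained bounds. $\blacksquare$
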